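# Strong Amplification of Selection by Self-Interaction Landscapes in Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under death-birth updating without self-loops, a uniformly placed mutant of fitness $r>1$ fixes with probability at most $r/(r+1)$ on every network. We ask when position-dependent self-loop weights alone, with all other edges of weight one, can drive this probability to one for every $r>1$. For connected vertex-transitive networks of a fixed degree, this is possible if and only if the Cheeger constant tends to zero. Without any symmetry, it is possible on all bounded-degree networks whose diameter grows faster than the logarithm of their size, and impossible on bounded-degree expanders. On the periodic hexagonal, square and triangular lattices, every fixed success probability below one is reached with bounded loop weights in $O(\sqrt N)$ generations, which is the optimal order. The same results hold for a single cooperator in the donation game with self-interaction, where agents also play against themselves, with benefit above cost and a fixed positive selection strength.

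**Index Terms:** Evolutionary Dynamics, Evolutionary Games, Self-interaction Landscapes, Amplifiers of Selection, Expander Graphs

## I. Introduction

Most beneficial innovations are lost. In a large well-mixed population, a mutant with a one percent advantage takes over about once in a hundred attempts. Evolutionary graph theory asks how population structure changes these odds, both for mutants of constant fitness [2] and for cooperators [3], [4]. The extreme outcome is *strong amplification*, in which every fixed advantage leads to fixation with probability tending to one.

The update rule matters greatly. Under birth-death updating, most networks become strong amplifiers once their edges and self-loops are suitably weighted [5]. Under death-birth (DB) updating, the usual rule in the study of cooperation, no loopless network is a strong amplifier, whatever its edge weights [6].

Zeng, Feng and Szolnoki [1] introduced *self-interaction landscapes* for DB updating. The contacts between agents stay unchanged, and each agent receives its own self-loop weight. Motivated by amplifiers, they computed weak-selection thresholds for several graph families. They asked which landscapes help cooperation on an arbitrary given network, and how the gain can be balanced against the fixation time.

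Crossing a weak-selection threshold raises the fixation probability only slightly above $1/N$. This article determines when landscapes can raise it almost to one. The contributions are as follows.

1. We prove that connected vertex-transitive networks of a fixed degree can be made strong amplifiers by a landscape exactly when their Cheeger constants tend to zero (Thm. 3).
2. For bounded-degree networks without symmetry, we prove that expansion of small sets rules out strong amplification (Thm. 1), and that superlogarithmic diameter guarantees it (Thm. 2).
3. For the three periodic lattices simulated in [1], we reach any fixed success probability below one in a time of optimal order (Thm. 4).

Sec. II reviews earlier work, and Sec. III defines the model. Sec. IV states the theorems, and Sec. V applies them to particular networks. Sec. VI concludes. All proofs are in the appendices.

## II. Literature Review

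Amplifiers were introduced for birth-death updating in [2]. Strong amplification was proved for specially designed directed graphs in [7] and undirected graphs in [8], [9]. The role of self-loops was identified in [10]. The closest positive result is that of Pavlogiannis et al. [5], who weight the edges and loops of any network of diameter at most $N^{1-\varepsilon}$. Their mutants travel along branches to a hub that is almost isolated by small edge weights. We borrow the idea of leading mutants to a protected region. Isolation is unavailable when all edges have weight one, so the protection needs a different source. The trade-off with time under birth-death updating is treated in [11].

For DB updating without loops, Tkadlec et al. [6] proved the bound $r/(r+1)$, and transient amplifiers were found in [12]. Weak-selection conditions for cooperation are known for self-loops [1], [13], individual update rates [14] and designed edge weights [4], [15]. To our knowledge, strong amplification by loop weights alone has not been obtained on any bounded-degree family.

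Our proofs use the biased voter model [16], whose homogeneous version has been studied on lattices [17] and trees [18]. Drift bounds on absorption times follow [19]. Lem. 3(b) adapts the classical logarithmic Caccioppoli argument. Appx. D uses a spectral estimate of Lyons and Oveis Gharan [20], and selects an extremal subset in the manner of Komlós and Szemerédi [21].

## III. Evolutionary Dynamics and Amplification

### A. Networks and Landscapes

A network is a finite connected simple graph $G=(V,E)$ with $N\ge2$ vertices and degrees $k_i\le k$. We write $d(i,j)$ for distance, $B(i,t)$ for a closed ball, and $\partial S$ for the set of edges leaving $S$. The Cheeger constant is
$$h(G)=\min_{0<|S|\le N/2}\frac{|\partial S|}{|S|}.$$
A sequence of networks is an *expander* if $h$ is bounded away from zero. A network is *vertex-transitive* if its automorphisms can map any vertex to any other.

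A *landscape* $\mathcal L=[\ell_1,\dots,\ell_N]$ gives agent $i$ a self-loop of weight $\ell_i\ge0$. All other edges have weight one. The landscapes analyzed in [1] are functions of the degree. Ours may depend on the agent's position.

### B. Selection and Updating

Each agent has a type $s_i\in\{0,1\}$. Let $k_i^+$ and $k_i^-$ count its neighbors of types 1 and 0. We consider two models for the fitness $F_i$.

- **Constant selection.** $F_i=r^{s_i}$, where $r>1$. We put $\kappa=r$.
- **Donation game** [1]. $F_i=e^{\delta f_i}$, where $b>c>0$, $\delta>0$ and
$$f_i=-cs_i+b\,\frac{\ell_is_i+k_i^+}{\ell_i+k_i}.$$
We put $r=e^{\delta(b-c)}$ and $\kappa=e^{\delta(b+c)}$.

In both models, $\kappa$ bounds the ratio of any two fitnesses.

Every agent updates at rate one, so a unit of time is one generation. Agent $i$ copies a neighbor $j$ with probability proportional to $F_j$, or keeps its type with probability proportional to $\ell_iF_i$. Let $\rho_C$ and $\rho_D$ be the fixation probabilities of a single uniformly placed agent of type 1 and type 0, respectively.

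**Definition 1.** A sequence of networks $G_n$ with $N\to\infty$ is *amplifiable* in one of the two models if there are landscapes $\mathcal L_n$ such that $\rho_C\to1$ for every fixed choice of that model's parameters.

The landscapes in Def. 1 may not depend on $r$, $b$, $c$ or $\delta$. Every result below holds in both models.

## IV. Conditions for Strong Amplification

Given weights $w_i>0$ and $R\ge1$, define the biased voter process $\mathrm{BV}(w,R)$ on subsets $A\subseteq V$ as follows. For each edge with $i\in A$ and $j\notin A$, vertex $j$ joins $A$ at rate $R/w_j$, and vertex $i$ leaves $A$ at rate $1/w_i$. Let $\varphi(w,R)$ be the probability of reaching $V$ from a uniformly chosen singleton.

**Lemma 1.** *(a) Every landscape satisfies $\rho_C\le\varphi(w,\kappa^2)$, where $w_i=k_i+\ell_i$.*

*(b) There is $\Lambda_0$, depending only on $k$ and the selection parameters, with the following property. If all $w_i\ge1$ and $\Lambda\ge\Lambda_0$, then the landscape $\ell_i=\Lambda w_i$ satisfies $\rho_C\ge\varphi(w,R)$ for all $1\le R\le r$, and $\rho_D\le1/N$.*

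The proof is in Appx. A. All landscapes constructed below have the form in (b), so they also keep $\rho_D\le1/N$.

We begin with the obstruction.

**Theorem 1.** *Let $G$ have maximum degree at most $k$, and let $0<h\le k$ and $0<\alpha\le1/2$. Suppose that $|\partial S|\ge h|S|$ whenever $|S|\le\alpha N$. If $\kappa^2<1+h^2/(36k^3)$, then every landscape satisfies*
$$\rho_C\le1-\frac{\alpha}{3(k+1)}.$$

The proof is in Appx. B. The bound holds even for landscapes that are tuned to the selection parameters and have arbitrarily large weights.

Next we consider networks whose balls grow slowly at some scale.

**Theorem 2.** *(a) Fix $k$, $\eta>0$ and the selection parameters. There are $\varepsilon>0$ and $C$ with the following property. Suppose that $G$ has maximum degree at most $k$, and that some integer $1\le m\le\varepsilon\operatorname{diam}G$ satisfies $|B(v,m)|\le e^{\varepsilon m}$ for all $v$. Then there is a landscape with $\max_i\ell_i\le e^{Cm}$ and $\rho_C\ge1-\eta$.*

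*(b) Every bounded-degree sequence with $\operatorname{diam}G_n/\ln N\to\infty$ is amplifiable.*

The proof is in Appx. C. The landscape contains *slopes*, along which the loop weights fall geometrically. A mutant on a slope has many chances to send offspring downhill before it is replaced. Slopes of one length scale may cover only a small fraction of the network, so we superimpose many scales until almost every agent lies on one.

Our main result closes the gap between these theorems for vertex-transitive networks.

**Theorem 3.** *Let $G_n$ be vertex-transitive networks of a fixed degree $k$, with $N\to\infty$. Then $(G_n)$ is amplifiable if and only if $h(G_n)\to0$.*

The proof is in Appx. D. The case left open by Thms. 1 and 2 is that of logarithmic diameter, where balls grow exponentially. There we regard the mutant set as a potential added to a Dirichlet Laplacian. The lowest eigenvalue of this operator drifts upward under the dynamics, which keeps the mutants alive for a very long time.

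Finally we bound the time that amplification takes on lattices.

**Theorem 4.** *Fix $\eta>0$ and the selection parameters. There is $C$ such that, on the periodic hexagonal, square and triangular lattices with $n\times n$ cells and $n$ sufficiently large,*

*(a) some landscape with $\max_i\ell_i\le C$ has $\rho_C\ge1-\eta$ and mean absorption time at most $C\sqrt N$,*

*(b) every landscape with $\rho_C\ge1/2$ has mean absorption time at least $\sqrt N/C$.*

The proof is in Appx. E.

## V. Examples and Analysis

### A. Regular Networks

On a regular network, a landscape determined by the degree is constant. For constant $w$, the jumps of $|A|$ in $\mathrm{BV}(w,R)$ form a biased random walk. Lem. 1(a) therefore gives
$$\rho_C\le\frac{1-\kappa^{-2}}{1-\kappa^{-2N}},$$
which is small for large $N$ and weak selection. Differences between otherwise equivalent agents are thus essential. With such differences, even the ring is amplifiable, by Thm. 2(b).

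The cube-connected cycles are vertex-transitive of degree three, with logarithmic diameter and $h=O(1/\ln N)$. They are amplifiable by Thm. 3.

### B. Random and Joined Networks

Random $k$-regular networks with fixed $k\ge3$ are expanders with high probability [23], so Thm. 1 applies to them. It also applies, with $\alpha=1/4$, to two copies of a bounded-degree expander joined by one edge. These joined networks have $h\to0$, so transitivity cannot be dropped from Thm. 3.

### C. The Role of Self-payoff

In the game of [1], a heavy loop returns most of a donation to the donor. This gives cooperators an individual advantage close to $e^{\delta(b-c)}$. Our landscapes convert this advantage, however small, into almost certain fixation. We make no claim about donation games without self-payoff. Under constant selection, the loops act only through replacement.

## VI. Conclusions and Outlooks

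Loop weights alone can overcome the ceiling on amplification under DB updating. Among vertex-transitive networks of a fixed degree, expansion is the only obstacle. On the three planar lattices, a fixed success probability is compatible with the optimal order of time.

Three issues remain. (i) Our constants are very large, and the best dependence of the weights on $\eta$ and $r$ is unknown. (ii) We have no exact criterion for networks of logarithmic diameter without symmetry, or for unbounded degrees. (iii) On expanders, the largest fixation probability that a landscape can achieve is not determined.

## Appendix A: Proof for Lem. 1 and Some Useful Estimates

Construct $\mathrm{BV}(w,R)$ from independent Poisson arrows $j\to i$ between neighbors. *Neutral* arrows have rate $1/w_i$ and make $i$ copy $j$. *Selective* arrows have rate $(R-1)/w_i$ and make $i$ copy $j$ only if $j\in A$. The process $A_t$ is then monotone and additive in $A_0$. Multiplying all weights by a constant only changes the time scale. We write $w(A)=\sum_{i\in A}w_i$.

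We use the standard coupling of spin systems [22, Ch. III, Thm. 1.5]. If a process has, in every configuration, $0\to1$ rates at least those of BV and $1\to0$ rates at most those of BV, then it stochastically dominates BV. The reversed inequalities give the reversed domination.

For (a), the $0\to1$ rate at $i$ is at most $\kappa k_i^+/w_i$, and the $1\to0$ rate is at least $k_i^-/(\kappa w_i)$. Speeding up time by $\kappa$ gives the claim.

For (b), we have $F_i=r^{s_i}(1+O(1/\Lambda))$ uniformly. The two rates are $rk_i^+/(\Lambda w_i)$ and $k_i^-/(r\Lambda w_i)$, up to factors $1+O(1/\Lambda)$. For large $\Lambda$,
$$\text{rate}_i(0\to1)\ge\frac{r^{1/2}k_i^+}{\Lambda w_i},\qquad \text{rate}_i(1\to0)\le\frac{r^{-1/2}k_i^-}{\Lambda w_i}.\tag{1}$$
After a time change, the process dominates $\mathrm{BV}(w,R)$ for all $1\le R\le r$. For $R=1$, $w(A_t)$ is a martingale. A single type-0 agent at $i$ therefore fixes with probability at most $w_i/w(V)$, and $\rho_D\le1/N$. ∎

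It follows that a bounded-degree sequence is amplifiable in both models if
$$\sup_w\varphi(w,R)\to1\quad\text{for every }R>1.\tag{2}$$
Indeed, choose $R_n\downarrow1$ slowly and weights $w^n\ge1$ with $\varphi(w^n,R_n)\to1$, and take $\mathcal L_n=nw^n$.

The next three lemmas concern $\mathrm{BV}(w,R)$ with $R>1$. The first shows that it suffices to outlive the heaviest agent.

**Lemma 2.** *Let $W=\max_iw_i$. For all $T,M>0$ and every initial set,*
$$\Pr(\text{extinction})\le\Pr(A_T=\emptyset)+R^{-M}+\frac{(M+1)W}{(R-1)T}.$$

*Proof.* The drift of $w(A)$ is $(R-1)|\partial A|$, which is at least $R-1$ before absorption. Hence the first time at which the process is absorbed or $w(A)\ge MW$ has mean at most $(M+1)W/(R-1)$.

For $0<x\le1$, we have $(R^x-1)/x\le R-1\le R(1-R^{-x})/x$. Applying this to each boundary edge shows that $R^{-w(A)/W}$ is a supermartingale. So extinction after reaching $MW$ has probability at most $R^{-M}$. Markov's inequality completes the proof. ∎

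**Lemma 3.** *Let $A_0\ne\emptyset$, let $\zeta$ be an independent exponential time of mean $T$, and put $p_i=\Pr(i\in A_\zeta)>0$. Let $u\sim v$, let $t\ge1$ be an integer, and put $B=B(u,t)$. Then*

*(a) $p_u\ge p_v/(k+w_u/T)$, and $p_u\ge1/(1+kT/w_u)$ if $u\in A_0$,*

*(b) $\ln^2(p_v/p_u)\le w(B)/T+k|B|R^{-t}$,*

*(c) if $u\in A_0$, then $w_u(1-p_u)\le\sum_{i\in B\setminus\{u\}}w_iR^{-d(u,i)}+kT|B|R^{-t}$.*

*Proof.* Put $e_{ij}=\Pr(i\in A_\zeta,\ j\notin A_\zeta)$, so that $p_j-p_i=e_{ji}-e_{ij}$. For any numbers $\vartheta_{ij}\in[1,R]$, the resolvent equation gives
$$\frac{w_i}{T}\bigl(p_i-\mathbf 1_{A_0}(i)\bigr)=\sum_{j\sim i}(Re_{ji}-e_{ij})\ge\sum_{j\sim i}\vartheta_{ij}(p_j-p_i).\tag{3}$$
Taking $\vartheta_{ij}=1$ proves (a).

Now let $g_i=R^{-d(u,i)}$, $g_{ij}=\max(g_i,g_j)$ and $\vartheta_{ij}=g_{ij}/g_i$. At most $k|B|$ edges leave $B$, and each has $g_{ij}=R^{-t}$.

Multiply (3) by $g_i$ and sum over $B$. The internal edges cancel, so the right side is at least $-k|B|R^{-t}$. This proves (c).

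Multiply (3) instead by $g_i/p_i$ and sum over $B$. We obtain
$$\sum_{\{i,j\}\in E,\ i,j\in B}g_{ij}\Bigl(\frac{p_i}{p_j}+\frac{p_j}{p_i}-2\Bigr)\le\frac{w(B)}T+k|B|R^{-t}.$$
Since $x+1/x-2\ge\ln^2x$ and $g_{uv}=1$, this proves (b). ∎

From now on $0<\eta\le1/4$ and $K=\lceil16k\eta^{-1}\ln(1/\eta)\rceil$.

**Lemma 4.** *Let $\mathcal F$ be an increasing family of sets and let $\tau\ge1$. Let $v_0,v_1,\dots$ be a path with $w_{v_0}\le\tau$ and $w_{v_j}=\tau^2K^j$ for $j\ge1$. Suppose that the process started from $\{v_0\}$ hits $\mathcal F$ by time $\tau$ with probability at least $1/\tau$. Then for $j\ge1$, the process started from $\{v_j\}$ hits $\mathcal F$ by time $t_j=\eta w_{v_j}/k$ with probability at least $1-2\eta$.*

*Proof.* Delete all neutral arrows into $v_j$. The modified process dominates the original one, and agrees with it until $t_j$ with probability at least $1-\eta$.

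For $j=1$, divide time into intervals of length $2\tau$. Whatever the past, $v_0$ belongs to $A$ at some time in the first half of an interval with probability at least $1/2$. So $\mathcal F$ is hit in that interval with probability at least $1/(2\tau)$. There are $\lfloor\eta K\tau/(2k)\rfloor$ intervals.

For $j\ge2$, use intervals of length $2w_{v_{j-1}}$. There are $\lfloor\eta K/(2k)\rfloor$ of them, and by induction each succeeds with conditional probability at least $1/4$.

In both cases, all intervals fail with probability at most $e^{-\eta K/(16k)}\le\eta$. ∎

## Appendix B: Proof for Thm. 1: Expanding Networks

Let $R=\kappa^2=1+\beta$. By Lem. 1(a), it suffices to bound $\varphi(w,R)$ for arbitrary $w$.

Let $x_i$ and $x_{ij}$ be the fixation probabilities from $\{i\}$ and $\{i,j\}$. Conditioning on the first jump gives
$$\frac{k_ix_i}{w_i}=R\sum_{j\sim i}\frac{x_{ij}-x_i}{w_j}.\tag{4}$$
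Additivity gives $x_{ij}-x_i\le x_j$. Call a vertex *good* if $x_i\ge2/3$, and an edge good if both its ends are good. On a good edge, $x_{ij}-x_i\le1/3\le x_j/2$.

Let $y_i$ be proportional to $x_i/w_i$, with $\|y\|_2=1$. Write $\mathcal E(y)=\sum_{\{i,j\}\in E}(y_i-y_j)^2$. Multiplying (4) by $y_i$ and summing yields
$$\frac1R\sum_ik_iy_i^2\le2\sum_{\{i,j\}\in E}y_iy_j-\sum_{\{i,j\}\text{ good}}y_iy_j,$$
and hence
$$\mathcal E(y)+\sum_{\{i,j\}\text{ good}}y_iy_j\le\beta k.$$
Let $Z$ be the set of ends of good edges. Since $(y_i-y_j)^2+y_iy_j\ge(y_i^2+y_j^2)/2$, we get $\|y\mathbf 1_Z\|^2\le2\beta k\le1/2$.

Suppose that $\varphi>1-\alpha/(3k+3)$. Then fewer than $\alpha N/(k+1)$ vertices are bad. Every vertex outside $Z$ is bad or has a bad neighbor. So $u=y\mathbf 1_{V\setminus Z}$ is supported on at most $\alpha N$ vertices. Applying the expansion hypothesis to the level sets of $u^2$, and then Cauchy–Schwarz, gives
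$$h\|u\|^2\le\sum_{\{i,j\}\in E}|u_i^2-u_j^2|\le\sqrt{2k\,\mathcal E(u)}\,\|u\|.$$
Thus $\mathcal E(u)\ge h^2/(4k)$. On the other hand,
$$\sqrt{\mathcal E(u)}\le\sqrt{\mathcal E(y)}+\sqrt{2k}\,\|y\mathbf 1_Z\|\le3k\sqrt\beta .$$
So $\beta\ge h^2/(36k^3)$, a contradiction. ∎

## Appendix C: Proof for Thm. 2: Slowly Growing Networks

Fix $R>1$. Under the hypothesis of (a), with $\varepsilon$ small enough, we construct weights $1\le w_i\le e^{Cm}$ with $\varphi(w,R)\ge1-5\eta$. Part (a) then follows from Lem. 1(b). Part (b) follows from (2), on taking $m=\lceil\sqrt{\operatorname{diam}G_n\cdot\ln N}\,\rceil$.

**Step 1: Scales.** Put $\chi=4+2\ln K+\ln R$. Choose an integer $q\ge2\chi/\ln R$, and then $J$ with $(1-1/(30q))^J\le\eta$. Choose an integer $M\ge\max(17q,J/\eta)$, large in terms of $k$, $R$ and $\chi$. Define
$$n_0=m,\qquad m_l=Mn_{l-1},\qquad n_l=Mm_l\quad(1\le l\le J),\qquad L_l=qn_l.$$
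Then $17L_{l-1}\le m_l\le L_l/2$.

We choose $\varepsilon$ last, and asymptotic notation refers to $\varepsilon\to0$. Since $|B(v,m)|\ge2$, we have $m\to\infty$. All the scales are $O(m)$, so $\operatorname{diam}G\ge8L_J$. Submultiplicativity gives $|B(v,t)|\le e^{2\varepsilon t}$ for $t\ge m$. In particular, balls of radius $O(m)$ have $e^{o(m)}$ vertices.

**Step 2: The weights.** Let $z$ be an endpoint of a diameter. For $1\le l\le J$, choose independently and uniformly a residue $\xi_l$ modulo $8L_l$ and an integer $\theta_l\in[L_l,16L_l)$. Put
$$Z_l=\{v:d(z,v)\equiv\xi_l \bmod 8L_l\},\qquad d_l(v)=d(v,Z_l).$$
Walking from $v$ toward $z$, and if necessary outward along the diameter, shows that $d_l(v)\le16L_l$.

Choose a maximal set of vertices with pairwise distances greater than $m$. Let $w^{(0)}=R^{m/2}$ on this set and $w^{(0)}=1$ elsewhere. Define
$$w^{(l)}_v=\begin{cases}w^{(l-1)}_v,& d_l(v)\le\theta_l&\text{(basin)},\\ e^{2n_l}K^{d_l(v)-\theta_l},&\theta_l<d_l(v)\le\theta_l+n_l&\text{(slope)},\\ e^{2n_l}K^{n_l}w^{(l-1)}_v,&d_l(v)>\theta_l+n_l&\text{(plateau)},\end{cases}$$
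and set $w=w^{(J)}$. With $W_0=R^{m/2}$ and $W_l=e^{2n_l}K^{n_l}W_{l-1}$, induction gives
$$1\le w^{(l)}\le W_l\le e^{\chi n_l}\le R^{L_l/2}.\tag{5}$$

Call $v$ *typical* if it lies on a slope at some level, and
$$d_l(v)-\theta_l\notin(-2m_l,0]\cup(n_l,n_l+2m_l]\quad\text{for every }l.$$
With probability at least $1/2$, the residue $\xi_l$ is at cyclic distance at least $2L_l$ from $d(z,v)$, and then $d_l(v)\ge2L_l$. So $v$ lies on the slope of level $l$ with probability at least $n_l/(30L_l)=1/(30q)$, independently over $l$. The displayed condition fails with probability at most $1/M$ at each level. We can therefore fix the choices so that at least $(1-2\eta)N$ vertices are typical.

**Step 3: Dominant vertices.** Call $u$ *$l$-dominant* if
$$\max\bigl(1,\ w_i^{(l)}R^{-d(u,i)}\bigr)\le R^{-m/2}w_u^{(l)}\quad\text{for all }i\ne u.$$
The heavy vertices of $w^{(0)}$ are $0$-dominant. An $(l-1)$-dominant vertex $u$ is also $l$-dominant in each of two cases.

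- It lies on the plateau of level $l$. Then no weight grows by a larger factor than that of $u$.
- It satisfies $d_l(u)\le L_l/2$. Then only weights at distance at least $L_l/2$ from $u$ change, and (5) applies to them.

By induction, every vertex is within $17L_l$ of an $l$-dominant vertex. To find one, go to a nearest point of $Z_l$, and then to an $(l-1)$-dominant vertex within $17L_{l-1}$ of that point. Call this route the *descent at level $l$*.

**Step 4: From a typical vertex to a $J$-dominant one.** Let $v$ be typical, and let $j$ be the last level at which it lies on a slope. For each $l>j$, the ball $B(v,2m_l)$ lies entirely in the basin or entirely on the plateau of level $l$.

Define $u_j,\dots,u_J$ as follows. If $v$ lies on the plateau of level $l$, put $u_l=u_{l-1}$. Otherwise let $u_l$ be the end of the descent from $v$ at level $l$. Then $u_l$ is $l$-dominant and $d(v,u_l)\le17L_l$.

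For $l\ge j$, the weights $w$ are a constant multiple of $w^{(l)}$ on $B(v,17L_l+m)$, because this radius is at most $2m_{l'}$ for every $l'>l$. The estimates at level $l$ involve only weights in this ball. When working at level $l$, we may therefore rescale time so that $w=w^{(l)}$ there.

Apply Lem. 3 with $T=e^mW_{l-1}$. Consider a vertex of $B(v,17L_l)$ with $d_l\le\theta_l-m$. Its ball of radius $m$ lies in the basin, so the right side of Lem. 3(b) with $t=m$ is at most $e^{\varepsilon m}(e^{-m}+kR^{-m})$. Consequently,
$$p\text{ changes by a factor }1+o(1)\text{ along any path of }O(m)\text{ such vertices}.\tag{6}$$

*Level $j$.* Let $v_0$ be the first vertex of the descent with $d_j(v_0)=\theta_j$, and start from $\{v_0\}$. Use Lem. 3(a) at $v_0$ and for the next $m$ steps, and use (6) afterwards. This gives
$$p_{u_j}\ge\tfrac12(1+kT)^{-1}(k+1)^{-m}.$$
Let $\tau=e^{n_j}$. Since $n_j=M^2n_{j-1}$ and $M$ is large, we have $T\le\sqrt\tau$ and $p_{u_j}\ge2/\sqrt\tau$. Thus $u_j$ is reached by time $\tau$ with probability at least $2/\sqrt\tau-e^{-\sqrt\tau}\ge1/\tau$. By Lem. 4, the process started from $\{v\}$ reaches $u_j$ with probability at least $1-2\eta$.

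*Level $l>j$.* If $v$ lies on the plateau, there is nothing to prove. Otherwise start from $\{u_{l-1}\}$. The ball $B(u_{l-1},m_l)$ lies in the basin. Lem. 3(c) with $t=m_l$, together with dominance, gives
$$1-p_{u_{l-1}}\le e^{o(m)}\bigl(R^{-m/2}+kTR^{-m_l}\bigr)=o(1),$$
because $TR^{-m_l}\le e^{-m}$ for large $M$. Apply (6) along a geodesic from $u_{l-1}$ to $v$, followed by the descent. We get $p_{u_l}=1-o(1)$, so $u_l$ is reached with probability $1-o(1)$.

**Step 5: Fixation.** Start from $\{u\}$, where $u=u_J$. In Lem. 3(c), let $t\to\infty$ and then $T\to\infty$. The extinction probability is at most
$$\sum_{i\ne u}\frac{w_i}{w_u}R^{-d(u,i)}\le|B(u,2L_J)|R^{-m/2}+R^{L_J/2}\sum_{t>2L_J}e^{2\varepsilon t}R^{-t}=o(1).$$
By monotonicity and the strong Markov property, a typical vertex has fixation probability at least $1-2\eta-o(1)$. Hence $\varphi(w,R)\ge1-5\eta$. ∎

## Appendix D: Proof for Thm. 3: Vertex-transitive Networks

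If $h(G_n)\not\to0$, then Thm. 1 applies along a subsequence for sufficiently weak selection, and $(G_n)$ is not amplifiable.

Assume now that $h(G_n)\to0$. We prove (2). By Appx. C and passage to subsequences, we may assume that $\operatorname{diam}G_n\le C_0\ln N$.

Fix $R$ and $\eta$. We take $\varepsilon$ small and then $n$ large. The letter $C$ denotes constants that depend only on $k$, $C_0$, $R$ and $\eta$.

**Step 1: A small set with small boundary.** We claim that for large $n$ there is a nonempty $S_0$ with $|S_0|\le\eta N$ and $|\partial S_0|\le\varepsilon|S_0|$.

Suppose that this fails along a subsequence. Consider further subsequences of nonempty sets with $|\partial S|=o(|S|)$, and let $\alpha$ be the infimum of their limiting densities $|S|/N$. Then $\eta\le\alpha\le1/2$. Choose such sets $S$ with limiting density below $2\alpha$.

Let $\Gamma$ be the automorphism group. For $g\in\Gamma$, both $S\cap gS$ and $S\setminus gS$ have boundary $o(N)$. So any limiting density of either set is zero or at least $\alpha$, and the two cannot both be positive. Hence, uniformly in $g$, either $|S\cap gS|=o(N)$ or $|S\triangle gS|=o(N)$.

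It follows that $\Gamma_0=\{g:|S\triangle gS|\le|S|\}$ is a subgroup for large $n$. The average of $|S\cap gS|$ over $\Gamma$ is $|S|^2/N$, so $|\Gamma_0|\ge\eta|\Gamma|/2$. Every $\Gamma_0$-orbit therefore has at least $\eta N/2$ vertices.

Let $S'$ consist of the vertices lying in $gS$ for at least half of the $g\in\Gamma_0$. It is $\Gamma_0$-invariant and satisfies $|S'\triangle S|=o(N)$. So it is a nonempty proper set with $|\partial S'|=o(N)$. But the orbit of one of its boundary vertices gives $|\partial S'|\ge\eta N/2$, a contradiction.

**Step 2: Return probabilities.** Let $H$ be the Laplacian matrix of $G$, and put $Q=I-H/(3k)$. Let $\Pi$ be the projection onto the eigenvalues of $H$ in $[0,x]$. By transitivity, $\mu(x)=\Pi_{ii}$ does not depend on $i$.

We repeat the argument of [20]. We have
$$\sum_{j\sim i}\|\Pi\mathbf 1_i-\Pi\mathbf 1_j\|^2=2(H\Pi)_{ii}\le2x\mu(x).$$
So $\Pi_{ij}\ge\mu(x)/2$ whenever $d(i,j)\le(2x)^{-1/2}$. Since $\mu(x)=\sum_j\Pi_{ij}^2$, it follows that $\mu(x)\le4/|B(i,(2x)^{-1/2})|$.

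Submultiplicativity of ball sizes gives $|B(i,t)|\ge e^{t/(2C_0)}$ for integers $1\le t\le\operatorname{diam}G$. Also, $Q^t_{ii}\le\mu(t^{-1/2})+e^{-\sqrt t/(3k)}$. For large $n$ we obtain
$$\mu(x)\le Ce^{-1/(C\sqrt x)}\quad(x\ge\varepsilon),\qquad Q^t_{ii}\le Ce^{-t^{1/4}/C}\quad(1\le t\le1/\varepsilon).\tag{7}$$

**Step 3: Choice of a core.** For $S\subseteq V$, let $H_S$ and $Q_S$ be the principal submatrices. Let $\lambda(S)$ be the lowest eigenvalue of $H_S$, and put $\sigma(S)=1+\log_2|S|$.

Choose a nonempty $S\subseteq S_0$ minimizing $\lambda(S)-\varepsilon\,\sigma(S)^{-1/2}$, and write $\lambda=\lambda(S)$ and $\sigma=\sigma(S)$. Since $\lambda(S_0)\le\varepsilon$, we have $\lambda\le2\varepsilon$. Minimality gives
$$\lambda(S')-\lambda\ge\varepsilon\bigl(\sigma(S')^{-1/2}-\sigma^{-1/2}\bigr)\quad(\emptyset\ne S'\subseteq S).\tag{8}$$
In particular, $S$ is connected. Let $f$ be the positive unit eigenvector of $H_S$, extended by zero. We record four properties.

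*Size.* At least half of the spectral mass of $f$ with respect to $H$ lies in $[0,4\varepsilon]$. This mass is at most $|S|\mu(4\varepsilon)$. By (7), $\sigma\ge1/(C\sqrt\varepsilon)$. So $\sigma$ is large, and
$$\Delta:=\tfrac12\varepsilon\sigma^{-3/2}\quad\text{satisfies}\quad\sigma^{-4}\le\Delta\le\sigma^{-1}.$$

*Gap.* A second eigenvector of $H_S$ changes sign. Its positive set or its negative set has at most $|S|/2$ elements. The lowest eigenvalue of that set is at most the second eigenvalue of $H_S$. By (8), the second eigenvalue is at least $\lambda+\Delta$.

*Diameter.* Test $H_{S\setminus\{i\}}$ with $f-f_i\mathbf 1_i$. By (8), $kf_i^2/(1-f_i^2)\ge\Delta/|S|$, so $f_i^2\ge\Delta/(2k|S|)$. Put $L=\lceil\sigma^6\rceil$. For all $i,j\in S$,
$$(Q_S^L)_{ij}\ge\Bigl(1-\frac\lambda{3k}\Bigr)^L\bigl(f_if_j-e^{-\Delta L/(3k)}\bigr)>0.$$
So any two vertices of $S$ are joined within $S$ by a path of length at most $L$.

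*Spreading.* Put $E_t=\max_i(Q_S^t)_{ii}\,(1-\lambda/(3k))^{-t}$, which is nonincreasing in $t$. For $1\le t\le\varepsilon^{-4}$, (7) gives $E_t\le E_{\lfloor t^{1/4}\rfloor}\le Ce^{-t^{1/16}/C}$.

A walk of length $t$ from $i$ stays in $S'=S\cap B(i,t)$, and $\sigma(S')\le C_1t$ with $C_1=1+\log_2(k+1)$. For $\varepsilon^{-4}\le t\le\sigma/(4C_1)$, (8) gives $\lambda(S')-\lambda\ge\varepsilon/(2\sqrt{C_1t})$. Hence $E_t\le e^{-\varepsilon\sqrt t/C}\le e^{-t^{1/4}/C}$ in this range. Using monotonicity once more,
$$E_t\le Ct^{-15}\quad(1\le t\le\sigma).\tag{9}$$

**Step 4: The eigenvalue as a potential function.** Put $\gamma=4\varepsilon$. For $A\subseteq S$, let
$$H^A=H_S+\gamma\operatorname{diag}(\mathbf 1_A).$$
Denote its eigenvalues by $\lambda_1^A<\lambda_2^A\le\cdots$ and its orthonormal eigenvectors by $g_1,g_2,\dots$, with $g_1>0$. Then $\lambda_1^A\ge\lambda$ and $\lambda_2^A\ge\lambda+\Delta$.

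The matrix $I-H^A/(3k)$ is positive semidefinite, and its entries lie between zero and those of $Q_S$. So (9), with $t=\lfloor1/x\rfloor$, gives
$$\sum_{l:\ \lambda_l^A\le\lambda+x}g_l(i)^2\le Cx^{15}\quad(1/\sigma\le x\le1).$$
Summing over dyadic ranges of $x$,
$$\sum_{l\ge2}\frac{g_l(i)^2}{\lambda_l^A-\lambda}\le\frac{C\sigma^{-15}}\Delta+C\le C.\tag{10}$$
There is also a number $\nu=C\sigma^{-15}$ such that $g_1(i)^2\le\nu$ whenever $\lambda_1^A\le\lambda+\Delta$. Define
$$X(A)=\frac{\lambda_1^A-\lambda}{\gamma\nu},\qquad a_i=\frac{g_1(i)^2}\nu,$$
with $a_i=0$ outside $S$. The function $X$ is increasing and $X(\emptyset)=0$.

Suppose that $X(A)<L^2$. Since $\Delta/(\gamma\nu)\ge\sigma^{13.5}/C$, we have $\lambda_1^A\le\lambda+\Delta/4$. The eigenvalue equation shows that the values of $g_1$ at neighbors in $S$ differ by a factor at most $k+1$. Hence
$$e^{-CL}\le a_i\le1\quad(i\in S).\tag{11}$$

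Let $A'$ arise by adding or removing a vertex $i\in S$. The variational principle gives $\lambda_1^{A'}\le\lambda_1^A+\gamma\nu\le\lambda+\Delta/2$. Positivity of the ground states gives $\lambda_1^{A'}\ne\lambda_1^A$. The secular equation for a rank-one perturbation therefore applies:
$$\lambda_1^{A'}-\lambda_1^A=\frac{\pm\gamma g_1(i)^2}{1\pm\gamma\Sigma},\qquad\Sigma=\sum_{l\ge2}\frac{g_l(i)^2}{\lambda_l^A-\lambda_1^{A'}}.$$
By (10), $0\le\Sigma\le C$. So for $j\in S\setminus A$ and $i\in A$,
$$(1-C\varepsilon)a_j\le X(A\cup\{j\})-X(A)\le a_j,\qquad X(A)-X(A\setminus\{i\})\le(1+C\varepsilon)a_i.\tag{12}$$

For $i\in A$, we have $\sum_{j\sim i}g_1(j)=(k+\gamma-\lambda_1^A)g_1(i)\ge kg_1(i)$. By Cauchy–Schwarz, $\sum_{j\sim i}a_j\ge ka_i$. Summing over $i\in A$ cancels the internal edges and leaves the key inequality
$$\sum_{i\in A,\ j\notin A,\ i\sim j}a_j\ \ge\sum_{i\in A,\ j\notin A,\ i\sim j}a_i.\tag{13}$$
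Both sums include the edges that leave $S$.

**Step 5: Survival in the core.** Run BV with $w=1$ on $S$, holding all vertices outside $S$ at type 0. This process is dominated by any BV process with $w=1$ on $S$. Let $\mathcal F=\{A:X(A)\ge L^2\}$.

Take $\varepsilon$ small. By (11)–(13), at every nonempty $A\notin\mathcal F$ the drift of $X$ is at least $\frac{R-1}2$ times the right side of (13), and hence at least $e^{-CL}$.

Start from any singleton, where $X\ge e^{-CL}$, and stop at $\emptyset$ or $\mathcal F$. The stopped process $X$ is a submartingale bounded by $L^2+1$. So it reaches $\mathcal F$ with probability at least $e^{-CL}$, and the mean stopping time is at most $e^{CL}$. By Markov's inequality, there is $\tau\le e^{CL}$ such that
$$\text{from every singleton of }S,\ \mathcal F\text{ is hit by time }\tau\text{ with probability at least }1/\tau.\tag{14}$$

The jumps in (12) are at most 2. So (12) and (13) also show that $e^{-\theta X}$ has nonpositive drift outside $\mathcal F$, for some $\theta>0$ depending only on $R$.

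Put $Y=\exp(-\theta\min(X,L^2+1))$. Its drift is nonpositive outside $\mathcal F$. By the upper bound for additions in (12), a removal from a set in $\mathcal F$ leaves $X\ge L^2-1$. So the drift of $Y$ in $\mathcal F$ is at most $k|S|e^{-\theta(L^2-1)}$. Since $Y(\emptyset)=1$, every start in $\mathcal F$ satisfies
$$\Pr(A_T=\emptyset)\le(1+k|S|T)\,e^{-\theta(L^2-1)}.\tag{15}$$

**Step 6: The weights.** Put $L'=\lceil10L/\eta\rceil$, and choose a maximal set $Z$ with pairwise distances greater than $2L'$. For each $z\in Z$, take an image of $S$ under an automorphism that contains $z$. Let $U$ be the union of these copies.

We have $|U|\le\eta N$. If $|Z|=1$, this follows from $S\subseteq S_0$. Otherwise the balls $B(z,L')$ are disjoint, and each contains a geodesic of length $L'$ starting at its center. Each therefore contains at least $1/\eta$ disjoint balls of radius $L$, and each of those has at least $|S|$ vertices.

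Set $w=1$ on $U$ and $w_v=\tau^2K^{d(v,U)}$ elsewhere. Since $d(v,U)\le2L'$, we have $W=\max w\le e^{CL}$.

By (14) and Lem. 4, a mutant placed outside $U$ brings some copy of $S$ into $\mathcal F$ with probability at least $1-2\eta$. From there, apply Lem. 2 and (15) with $T=e^{\theta L^2/2}$ and $M=L$. Since $|S|\le e^L$, and $L\to\infty$ as $\varepsilon\to0$, the extinction probability is at most $\eta$ for small $\varepsilon$.

Hence $\varphi(w,R)\ge1-4\eta$ for all large $n$, which proves (2). ∎

## Appendix E: Proof for Thm. 4: Lattices

We first prove (a). Balls in these lattices grow quadratically. So Appx. C applies with $R=r$ and with $m$ independent of $n$. It gives weights $1\le w_i\le C$, and a bounded landscape $\ell_i=\Lambda w_i$ that satisfies (1) and $\rho_C\ge1-\eta$.

Let $A$ be the set of type-1 agents in the DB process, and define
$$\psi(x)=\int_0^x\bigl(x_0+\min\{y,\,w(V)-y\}\bigr)^{-1/2}\,dy.$$
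Choose the constant $x_0$ so large that $\psi'$ changes by a factor at most $r^{1/4}$ over one jump of $w(A)$. By (1), the drift of $\psi(w(A))$ is at least
$$\frac{r^{1/4}-r^{-1/4}}\Lambda\,|\partial A|\,\psi'(w(A)).$$
These lattices satisfy the standard isoperimetric inequality $|\partial A|\ge\sqrt{\min(|A|,N-|A|)}/C$. So the drift is at least $1/C$ until absorption. Since $0\le\psi\le C\sqrt N$, the mean absorption time is $O(\sqrt N)$.

For (b), let $j=\lceil\operatorname{diam}G/2\rceil$, which has order $\sqrt N$. Fixation by time $t$ requires $j$ successive updates along a walk from the initial vertex. The expected number of such chains is at most $(kt)^j/j!$. For $t=j/(2ek)$, this is at most $2^{-j}$. So absorption takes longer than $j/(2ek)$ with probability at least $1/2-2^{-j}$. ∎
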